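\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=25mm]{geometry}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{A Short Proof of Linear Convergence of\\ the Proximal Diagonal Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Yagishita and Nakayama proved that the proximal diagonal Newton method converges linearly on strongly convex composite problems, at a rate that compares the Hessian of the smooth term with its diagonal.
We prove their theorem, with the same assumptions and constant, by one chain of four inequalities.
The argument uses no subgradient, three-point inequality, or auxiliary subproblem.
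As a by-product, the objective values eventually converge at the same rate for nonconvex penalties such as the capped and trimmed $\ell_1$ norms.
\end{abstract}

\section{Introduction}\label{sec:intro}
This note concerns the composite problem
\begin{align}\label{problem}
\underset{x\in\mathbb{R}^n}{\mbox{minimize}}\quad F(x)\coloneqq f(x)+g(x)
\end{align}
with a $C^2$ function $f:\mathbb{R}^n\to\mathbb{R}$ and a proper closed function $g:\mathbb{R}^n\to(-\infty,\infty]$.
The proximal diagonal Newton method (PDNM) of Yagishita and Nakayama \cite{YN} replaces the Euclidean metric of the proximal gradient method (PGM) by a multiple of the diagonal of $\nabla^2f$ at the current iterate.
Their main result \cite[Theorem 2.4]{YN} is a linear rate for strongly convex $f$ and convex $g$, which explains why the PDNM can be faster than the PGM when the Hessian is nearly diagonal.

We give a shorter proof of this result.
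The original proof tests the subproblem at a point between the iterate and the solution, and most of its work goes into estimating $f$ at that point.
These estimates can be avoided, because the subproblem contains only the linearization of $f$.
If a step is shortened by a factor $\lambda$, the linearized objective retains at least the fraction $\lambda$ of its decrease, while the quadratic term is multiplied by $\lambda^2$.
For the right $\lambda$, this leads directly from the subproblem to Taylor's lower bound at the solution.

Earlier proofs and notation are reviewed below.
Section \ref{sec:PDNM} contains the proof, a comparison with the earlier ones, and the nonconvex extension.
Section \ref{sec:conclusion} closes the note.

\subsection{Related works}
Testing the subproblem on the segment to a solution is an idea we take from Nesterov \cite{Nesterov}.
It is used with variable metrics in \cite{GS,LW,YN}, together with strong convexity of the objective along the segment.
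The closest works, and the shortest earlier route to the rate that we know, are those of Karimi, Nutini, and Schmidt \cite{KNS} on the proximal Polyak--{\L}ojasiewicz inequality and of Karimireddy, Stich, and Jaggi \cite{KSJ1,KSJ2} on approximate Newton-type methods.
They rely on a lemma comparing the optimal values of two subproblems with different quadratic coefficients (see \cite[Lemma 6]{KSJ2}).
The scaling described above is the idea behind that lemma, and we do not claim it as new.

For the PGM, there are also short proofs that contract the distance to the solution \cite[Theorem 10.29]{Beck}, \cite[Theorem 8.5]{Chewi}, and longer ones that give exact worst-case rates \cite{THG,CK}.
These works use one fixed norm, whereas the norm of the PDNM changes with the iterate.
Minima of finitely many convex functions have been treated by fixed-point arguments \cite{DT,AL} and through Kurdyka--{\L}ojasiewicz exponents \cite{LP}; local linear convergence results for the PGM appear in \cite{AL,LP}.

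\subsection{Notation and Preliminaries}
We write $\|v\|_A^2\coloneqq v^\top Av$ for a positive definite matrix $A$, and $D(x)\coloneqq\diag(\nabla^2f(x))$ for the Hessian with its off-diagonal entries set to zero.
Throughout, $f$ is $m$-strongly convex with $m>0$ and $\nabla f$ is $L_1$-Lipschitz, that is, $mI\preceq\nabla^2f(x)\preceq L_1I$ for all $x$.
Apart from calculus, we use one standard fact: a proper closed strongly convex function on $\mathbb{R}^n$ has exactly one minimizer \cite[Theorem 5.25]{Beck}.

As in \cite{YN}, let $\sigma$ and $\tau$ be the infimum and the supremum of
\[
\frac{v^\top\nabla^2f(x+sv)v}{v^\top D(x)v}\qquad\mbox{over } x\in\mathbb{R}^n,\ v\ne0,\ s\in[0,1].
\]
This quotient lies in $[m/L_1,L_1/m]$, and it equals $1$ when $s=0$ and $v$ is a coordinate vector.
Hence $0<\sigma\le1\le\tau<\infty$.
Taylor's theorem with the Lagrange remainder gives, for all $x$ and $v$,
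\begin{align}\label{eq:taylor}
\frac{\sigma}{2}\|v\|_{D(x)}^2\le f(x+v)-f(x)-\nabla f(x)^\top v\le\frac{\tau}{2}\|v\|_{D(x)}^2.
\end{align}

\section{Linear Convergence of the Proximal Diagonal Newton Method}\label{sec:PDNM}
Fix $x^0\in\dom g$, $\eta>1$, and $0<\beta\le1$.
At an iterate $x^t\in\dom g$, put $D_t\coloneqq D(x^t)$ and
\[
h_t(v)\coloneqq\nabla f(x^t)^\top v+g(x^t+v)-g(x^t).
\]
For $c=1,\eta,\eta^2,\ldots$, the PDNM computes
\begin{align}\label{eq:subproblem}
d\in\argmin_{v\in\mathbb{R}^n}\Big\{h_t(v)+\frac{c}{2}\|v\|_{D_t}^2\Big\}
\end{align}
until
\begin{align}\label{eq:accept}
f(x^t+d)\le f(x^t)+\nabla f(x^t)^\top d+\frac{\beta c}{2}\|d\|_{D_t}^2.
\end{align}
With $(c_t,d^t)$ denoting the accepted pair, the next iterate is $x^{t+1}=x^t+d^t$.
This is Algorithm 1 of \cite{YN}, where \eqref{eq:subproblem} is written as $x^t+d\in\prox_g^{cD_t}(x^t-(cD_t)^{-1}\nabla f(x^t))$ and $c_t$ as $\eta^{k_t}$.
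We keep the constant $\overline{\eta}\coloneqq\max\{1/\tau,\eta/\beta\}$ of \cite{YN}, which is just $\eta/\beta$ because $\tau\ge1$.

We begin with the usual bound on backtracking.

\begin{lemma}\label{lem:backtracking}
If $g$ is convex, then every iteration is well defined and $1\le c_t\le\overline{\eta}\tau$.
\end{lemma}

\begin{proof}
The objective in \eqref{eq:subproblem} is proper, closed, and strongly convex, so $d$ exists and $x^t+d\in\dom g$.
By \eqref{eq:taylor}, every $c\ge\tau/\beta$ is accepted.
Thus the search stops with $c_t=1$ or $c_t/\eta<\tau/\beta$, and in both cases $c_t\le\eta\tau/\beta$.
\end{proof}

\begin{theorem}[{\cite[Theorem 2.4]{YN}}]\label{thm:main}
Let $f$ be $m$-strongly convex with a Lipschitz continuous gradient, let $g$ be convex, and let $x^*$ be the solution of \eqref{problem}.
For $0<\beta\le1$ and every $t\ge0$, the iterates of the PDNM satisfy
\[
\frac{m}{2}\|x^t-x^*\|_2^2\le F(x^t)-F(x^*)\le\left(1-\frac{\sigma}{\overline{\eta}\tau}\right)^t\big(F(x^0)-F(x^*)\big).
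\]
\end{theorem}

\begin{proof}
Let $v\coloneqq x^*-x^t$ and $\lambda\coloneqq\sigma/c_t\in(0,1]$.
Then
\begin{equation}\label{eq:chain}
\begin{aligned}
F(x^{t+1})-F(x^t)
&\le h_t(d^t)+\frac{c_t}{2}\|d^t\|_{D_t}^2 &&\quad\mbox{by \eqref{eq:accept} and $\beta\le1$,}\\
&\le h_t(\lambda v)+\frac{c_t}{2}\|\lambda v\|_{D_t}^2 &&\quad\mbox{by \eqref{eq:subproblem},}\\
&\le\lambda\Big(h_t(v)+\frac{\sigma}{2}\|v\|_{D_t}^2\Big) &&\quad\mbox{as $h_t$ is convex, $h_t(0)=0$, and $c_t\lambda=\sigma$,}\\
&\le\lambda\big(F(x^*)-F(x^t)\big) &&\quad\mbox{by \eqref{eq:taylor}.}
\end{aligned}
\end{equation}
Hence $F(x^{t+1})-F(x^*)\le(1-\lambda)(F(x^t)-F(x^*))$.
Since $\lambda\ge\sigma/(\overline{\eta}\tau)$ by Lemma \ref{lem:backtracking}, the upper bound follows.

For the lower bound, the optimality of $x^*$ and the $m$-strong convexity of $F$ give, for $0<s<1$,
\[
0\le\frac{F(x^*+s(x^t-x^*))-F(x^*)}{s}\le F(x^t)-F(x^*)-\frac{m}{2}(1-s)\|x^t-x^*\|_2^2,
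\]
and we let $s\searrow0$.
\end{proof}

We now compare this proof with the earlier ones.
Lemma \ref{lem:backtracking} and the lower bound are routine and are needed in each approach, so the difference lies in \eqref{eq:chain}.
That chain uses the acceptance test, the minimality of the step, the convexity of $g$, and the lower Taylor bound once each.
Its only computation is $c_t\lambda^2=\lambda\sigma$.

The proof in \cite{YN} first derives a three-point inequality from the strong convexity of the subproblem.
It then introduces the value $f(x^t+\lambda v)$ by one Taylor expansion, eliminates it by two more, and cancels the three resulting quadratic terms.
The shorter version of that argument in \cite[Theorem 3]{GS} also passes through $f(x^t+\lambda v)$, and in our notation it gives only the weaker factor $1-\sigma/(\sigma+c_t)$.
In \eqref{eq:chain}, this value never appears.

The approach of \cite{KNS,KSJ1,KSJ2}, transferred to the PDNM, does give the full rate.
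It introduces the value function $V(a)\coloneqq\min_u\{h_t(u)+\frac{a}{2}\|u\|_{D_t}^2\}$, proves that $aV(a)$ is nonincreasing, and then bounds $V(c_t)$ from below and $V(\sigma)$ from above.
By scaling the single vector $x^*-x^t$, we dispense with the value function, the second subproblem, and the monotonicity lemma.
The gain over that approach is thus smaller than the gain over \cite{YN}: the mechanism is the same, but its intermediate objects are removed.

\subsection{PDNM with Nonconvex Penalties}
This subsection is not needed for Theorem \ref{thm:main}.
Convexity enters \eqref{eq:chain} only in the third line, where a convex majorant of $g$ that is exact at $x^t$ serves equally well.
Such a majorant exists for both nonconvex penalties studied in \cite{YN}, since the capped $\ell_1$ norm (with $a>0$) and the trimmed $\ell_1$ norm are
\[
\sum_{i=1}^n\min\{a|x_i|,1\}=\min_{\Lambda}\Big\{a\sum_{i\in\Lambda}|x_i|+n-|\Lambda|\Big\}
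\qquad\mbox{and}\qquad
\min_{|\Lambda|=n-K}\sum_{i\in\Lambda}|x_i|,
\]
where $\Lambda$ ranges over subsets of $\{1,\ldots,n\}$.

\begin{proposition}\label{prop:nonconvex}
Let $f$ and $\beta$ be as in Theorem \ref{thm:main}, and let $g=\min_{j\in J}g_j$ for finitely many proper closed convex functions $g_j$.
Then the PDNM is well defined, $F(x^t)$ is nonincreasing with a finite limit $\overline{F}$, and for all sufficiently large $t$,
\[
F(x^{t+1})-\overline{F}\le\left(1-\frac{\sigma}{\overline{\eta}\tau}\right)\big(F(x^t)-\overline{F}\big).
\]
\end{proposition}

\begin{proof}
The objective in \eqref{eq:subproblem} is a minimum of finitely many proper closed strongly convex functions.
It therefore has a minimizer, and the rest of the proof of Lemma \ref{lem:backtracking} is unchanged.
Let $z^j$ minimize $f+g_j$, with value $F_j^*$.
Choose $j=j_t$ with $g_j(x^t)=g(x^t)$, so that $F(x^t)\ge F_j^*$.
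The function $u\mapsto\nabla f(x^t)^\top u+g_j(x^t+u)-g_j(x^t)$ is convex, vanishes at $0$, and majorizes $h_t$.
Using it in place of $h_t$ from the second line of \eqref{eq:chain} onward, with $v=z^j-x^t$, we obtain
\begin{align}\label{eq:piece}
F(x^t)-F(x^{t+1})\ge\frac{\sigma}{c_t}\big(F(x^t)-F_{j_t}^*\big)\ge\frac{\sigma}{\overline{\eta}\tau}\big(F(x^t)-F_{j_t}^*\big)\ge0.
\end{align}
So $F(x^t)$ is nonincreasing and has a limit $\overline{F}\ge\min_jF_j^*$.
The left-hand side of \eqref{eq:piece} tends to $0$, which forces $F_{j_t}^*\to\overline{F}$.
As $J$ is finite, $F_{j_t}^*=\overline{F}$ for all large $t$, and \eqref{eq:piece} then gives the claim.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}
The linear rate of the PDNM follows from comparing the computed step with one shortened step toward the solution.
The same comparison partly answers the question raised in \cite[Section 5]{YN} of whether theory supports the diagonal metric on nonconvex problems: for strongly convex $f$ and the penalties used there, the bound in terms of $\sigma/\tau$ eventually holds as well.
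However, Proposition \ref{prop:nonconvex} does not say when this phase begins, and $\overline{F}$ need not be the global minimum.
It therefore does not explain the better solutions found in the experiments of \cite{YN}.

\end{document}
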